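# Precise Regret for Online Regression with Log-Type Losses via Separable Label Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who knows $T$ feature vectors in $\mathbb R^d$ assigns probabilities to their binary labels, one at a time. It competes under logarithmic loss with all experts $p(\langle w,x\rangle)$, $w\in\mathbb R^d$. We determine the minimax regret up to a vanishing additive error for general log-concave links $p$, including the logistic and probit functions.

For every sufficiently incoherent design in general position, the regret is the logarithm of Cover's number $2\sum_{j<d}\binom{T-1}{j}$, with an explicit error bound. For features uniform on a ball or sphere, the error is smaller than any power of $T$ in all dimensions from $\mathrm{polylog}\,T$ to $T$. For Gaussian features we treat every $3\le d\le T$. The mean error is then $O(e^{-cd^{2/3}})$, and the exponent $2/3$ is optimal. For fixed $d$ we find the constant term, also for weights bounded by $\rho T$. The usual Fisher-information formula overestimates the regret by about $\frac d2\log\frac\pi2$.

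## 1. Introduction

Online regression with logarithmic loss is a game of $T$ rounds. In round $t$ the learner announces a distribution for a label $y_t\in\{-1,1\}$ and then pays minus the logarithm of the probability given to the true label. Its regret is its total payment minus that of the best expert in hindsight. Our experts predict with $p(\langle w,x_t\rangle)$, where $p$ is a fixed link and $w\in\mathbb R^d$ is unrestricted.

**Fixed Design.** The features $x^T=(x_1,\dots,x_T)$ are known in advance, and the labels are adversarial. Let $r^*(x^T)$ be the minimax regret. Heidari, Jacquet and Szpankowski assume that $-\log p$ and $-\log(1-p)$ are convex with two bounded derivatives. Their Theorem 2 states that, for $d=o(T^{1/3})$,
$$r^*(x^T)=F(x^T)+O(d^{3/2}/\sqrt T),\qquad F(x^T):=\log\int_{\mathbb R^d}\sqrt{\det\frac{B(w)}{2\pi}}\,dw. \tag{1}$$
Here $B(w)=\sum_t b(\langle w,x_t\rangle)x_tx_t^\top$ and $b=(p')^2/(p(1-p))$.

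This expansion is correct, for example, when $d$ orthogonal vectors are each repeated $T/d$ times. We show that it fails for designs in general position, and we find its replacement for incoherent and for Gaussian designs.

**Main Contribution.** Put $N_{T,d}=2\sum_{j<d}\binom{T-1}{j}$. For the links just described and every design in general position, our Theorem 2 gives
$$r^*(x^T)=\log N_{T,d}+O\big(Te^{-c\kappa}\big),$$
where $\kappa$ is at least the reciprocal of the coherence of the design. The main term involves no integral and does not depend on the link. The restriction $d=o(T^{1/3})$ is not needed. The theorem also allows unbounded derivatives, as in the probit loss, with an explicit loss in the exponent.

Theorem 5 reaches the small dimensions, where incoherence is impossible. For Gaussian features it gives the regret up to $o(1)$, uniformly over $3\le d\le T$. For fixed $d$ the answer is
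$$r^*(x^T)=(d-1)\log T+\log\frac{2(1+\beta_d)}{(d-1)!}+o(1),$$
with an explicit $\beta_d>0$. Finally, Proposition 4 measures the error in (1).

**Related Work.** Expansions of the form (1) go back to Rissanen (1996). Jacquet et al. (2021) established one for logistic regression with categorical features.

For unrestricted logistic weights, Qian et al. (2024) obtained regret $O(d\log T)$. Drmota et al. (2026a) found the worst-case leading term $d\log(T/d)$, and the bound $2d\log T$ for monotone links. Chardon et al. (2026) used hyperplane arrangements to prove $r^*\le\log\sum_{j\le d}\binom Tj$ for every logistic design. In general position, the count of Cover (1965) immediately gives $r^*\ge\log N_{T,d}$. These last two bounds differ by about $\log(T/d)$, and we close this gap for the designs above.

The closest precise result for general links is that of Drmota et al. (2026b). For fixed $d\ge3$, features uniform on a ball, and $\|w\|\le R=O(T/\log^{4.5}T)$, they show that the average regret is $\frac d2\log T+\frac{d-2}2\log R+O(\log\log T)$. They also find the constant term of a penalized version. The ranges $R\asymp T$ and $R=\infty$ lie outside their theorem.

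Our proof of Theorem 2 combines the arrangement bound with the null space property from sparse recovery (Donoho and Elad, 2003). The new step is a reflection argument. Theorem 5 uses the Kac–Rice formula, which Maillard et al. (2020) applied to regression losses and which underlies the Fourier representation of Heidari et al. We also use additivity of the Shtarkov sum over convex sets, familiar from the Gaussian location model (Mourtada, 2023).

## 2. Main Results

### 2.1. Problem Formulation

Write $P_1=p$, $P_{-1}=1-p$ and $\ell_y=-\log P_y$. Throughout we assume:

**(H)** The function $p:\mathbb R\to(0,1)$ is nonconstant and $C^2$, and $\ell_1,\ell_{-1}$ are convex.

One of the losses tends to infinity at a given end of the line exactly when the other tends to zero there. Convexity then makes $p$ strictly monotone, with limits $0$ and $1$. Replacing $w$ by $-w$ if necessary, we take $p'>0$. Put
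$$a_0=\min_y|\ell_y'(0)|,\qquad \Lambda_T=\sup\Big\{|\ell_y'(u)|:\ P_y(u)\ge\frac1{30T}\Big\}.$$
Then $0<a_0\le\Lambda_T<\infty$, and convexity gives
$$|\ell_y'(u)|\ge a_0\quad\text{and}\quad P_y(u)\le e^{-a_0|u|}\qquad\text{when }yu\le0. \tag{2}$$

Let $P(y^T|w)=\prod_tP_{y_t}(\langle w,x_t\rangle)$ and $\hat P(y^T)=\sup_wP(y^T|w)$. By Shtarkov (1987),
$$r^*(x^T)=\log S,\qquad S=\sum_{y^T}\hat P(y^T).$$
We write $S_R$ for this sum when the weights are restricted to $\|w\|\le R$.

A sequence $y^T$ is *separable* if some $w$ has $y_t\langle w,x_t\rangle>0$ for all $t$. In that case $\hat P(y^T)=1$. Let $N(x^T)$ be the number of separable sequences. A design with $T\ge d$ is in *general position* if any $d$ of its vectors are linearly independent. Cover (1965) proved that $N(x^T)=N_{T,d}$ for such designs.

### 2.2. General Result

For $T>d$ define
$$\kappa=\min\Big\{\frac{\|c\|_1}{\|c\|_\infty}:\ c\ne0,\ \sum_tc_tx_t=0\Big\},\qquad \varepsilon=3\exp\Big(-\frac{a_0\kappa}{32\Lambda_T}\Big).$$
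Taking the scalar product of $\sum_s c_sx_s=0$ with the vector whose coefficient is largest in absolute value shows that
$$\kappa\ge1+1/\mu\qquad\text{if }|\langle x_s,x_t\rangle|\le\mu\|x_t\|^2\text{ and }x_t\neq0\text{ for all }s\ne t. \tag{3}$$

Let $\zeta_1,\dots,\zeta_T$ be independent with distribution function $p$, and put
$$\alpha(y^T)=\Pr\big(\exists w:\ y_t(\langle w,x_t\rangle-\zeta_t)>0\text{ for all }t\big).$$
For a fixed $w$, these inequalities hold with probability $P(y^T|w)$. Hence $\hat P\le\alpha$. Our main tool improves this inequality for nonseparable sequences.

**Lemma 1.** *If $y^T$ is not separable, then $\hat P(y^T)\le\varepsilon\,\alpha(y^T)$.*

**Theorem 2.** *Assume (H) and $T>d$. Every design satisfies*
$$N(x^T)\le S\le N(x^T)+\varepsilon\Big(\sum_{j\le d}\binom Tj-N(x^T)\Big). \tag{4}$$
*Every design in general position satisfies*
$$0\le r^*(x^T)-\log N_{T,d}\le\frac{3(T-d)}{2d}\exp\Big(-\frac{a_0\kappa}{32\Lambda_T}\Big). \tag{5}$$

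If the losses have bounded first derivatives, then $\Lambda_T=O(1)$.

**Example 1 (Logistic Function).** Here $a_0=1/2$ and $\Lambda_T\le1$. The error in (5) is at most $\frac{3T}{2d}e^{-\kappa/64}$.

**Example 2 (Probit Function).** Here $a_0=\sqrt{2/\pi}$ and $\Lambda_T\le1+\sqrt{2\log(30T)}$. The error is at most $\frac{3T}{2d}e^{-c\kappa/\sqrt{\log T}}$.

**Corollary 3.** *Let the features be independent and uniform on the unit sphere or the unit ball, with $T>d\ge2$. With probability at least $1-1/T-T2^{-d}$,*
$$0\le r^*(x^T)-\log N_{T,d}\le T\exp\Big(-\frac{a_0}{160\Lambda_T}\sqrt{\frac d{\log T}}\Big).$$

The error is smaller than any power of $T$ once $d/\log^3T\to\infty$ for the logistic link, or $d/\log^4T\to\infty$ for the probit link.

The next statement, proved in Appendix A, compares the regret with (1).

**Proposition 4.** *Let $d/\log T\to\infty$ and $d\le T/3$. Uniformly over designs in general position,*
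$$F(x^T)-r^*(x^T)=\Big(\frac12\log\frac\pi2+o(1)\Big)d.$$

In particular, (1) fails for all such designs when $d=\lfloor T^{1/4}\rfloor$.

### 2.3. Minimax Regret for Gaussian Features

Let the $x_t$ be independent $\mathcal N(0,\mathrm{Id}_d)$ vectors. The sum $S$ is invariant under invertible linear maps of the features. Our results on $S$ therefore hold for any nonsingular covariance, and also after scaling the design into the unit ball. We assume in addition that
$$\int(1+u^2)\,b(u)\,du<\infty. \tag{6}$$
Since $b=p'\,(|\ell_1'|+|\ell_{-1}'|)$, this holds for the probit link and whenever the losses have bounded first derivatives.

Call $a=\ell_y'(u)$ the *score* of the pair $(y,u)$. Apart from countably many values, a score determines its pair. We then write $U(a)=u$ and $\Pi(a)=P_y(u)$. For all other real $a$ we set $U(a)=\Pi(a)=0$.

Let $k=d-1$, and let $\nu$ be the measure $P_y(u)\,du$ on $\{-1,1\}\times\mathbb R$. For $s>0$, take a Poisson process of intensity $s\nu$ and form the sums over its points
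$$\sigma^2=\sum a^2,\qquad D_0=\sum au.$$
Independently, take a standard exponential variable $\eta$ and standard normal variables $Z_1,\dots,Z_k$. Put
$$\tau=\frac\sigma{\sqrt{2\eta}},\qquad A_j=\tau Z_j,\qquad D=D_0+\sum_{j=1}^kA_jU(A_j).$$
With $D_\pm=\max(\pm D,0)$, define
$$J_\pm(s)=\mathbb E\Big[D_\pm\prod_{j=1}^k\Pi(A_j)\Big], \tag{7}$$
$$\beta_d=\int_0^\infty J_+(s)\frac{ds}s,\qquad \Theta_d(\rho)=\int_{1/(\rho\sqrt{2\pi})}^\infty J_-(s)\frac{ds}s.$$

**Theorem 5.** *Assume (H) and (6). There are $C,c>0$, depending only on $p$, with the following properties.*

*(i) For all $T\ge d\ge3$, we have $S\ge N_{T,d}$ almost surely, and*
$$\mathbb ES\le\big(1+Ce^{-cd^{2/3}}\big)N_{T,d}.$$

*(ii) For fixed $d\ge3$ and $0<\rho\le\infty$,*
$$S_{\rho T}/N_{T,d}\to\Theta_d(\rho)\quad\text{in }L^1\text{ as }T\to\infty.$$
*Moreover, $\Theta_d(\infty)=1+\beta_d$ and $0<\beta_d\le Ce^{-cd^{2/3}}$.*

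*(iii) For the logistic link, $\beta_d\ge\exp(-C(d\log d)^{2/3})$. Thus the exponent $2/3$ in (i) cannot be increased.*

**Corollary 6.** *Under the same assumptions,*
$$\max_{3\le d\le T}\ \mathbb E\Big|r^*(x^T)-\log\big((1+\beta_d)N_{T,d}\big)\Big|\longrightarrow0.$$
*If instead the features are i.i.d. with any bounded density on the unit ball, then $\mathbb Er^*(x^T)=(d-1)\log T+O(1)$ for fixed $d\ge3$.*

The proofs are in Appendices B–D. These results have limits. Theorem 2 does not improve the arrangement bound when $\kappa$ is small, as with repeated features. For fixed $d$, we obtain the constant term only for Gaussian features and $d\ge3$, without a rate of convergence.

## 3. Proof of Theorem 2

We first prove Lemma 1. The maximum likelihood is the probability of one orthant in the space of thresholds $\zeta$. Reflecting coordinates across the faces of this orthant produces many disjoint sets, all of which contribute to $\alpha$.

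**Proof of Lemma 1.** Put $\Lambda=\Lambda_T$ and $m=a_0\kappa/\Lambda\le\kappa$. If $m<26$, then $\varepsilon\ge1$ and there is nothing to prove. Assume $m\ge26$.

Let $z_t=y_tx_t$ and $V_t=y_t\zeta_t$. The distribution function of $V_t$ is $G_t(v)=P_{y_t}(y_tv)$, and both $G_t$ and $1-G_t$ are log-concave. Let
$$\mathcal C=\Big\{c\in[0,\infty)^T\setminus\{0\}:\ \sum_tc_tz_t=0\Big\}.$$
The transposition theorem for strict inequalities (Schrijver, 1986, §7.8) states that
$$\exists w\ \forall t:\ \langle w,z_t\rangle>v_t\quad\Longleftrightarrow\quad\sum_tc_tv_t<0\ \text{ for all }c\in\mathcal C. \tag{8}$$
Since $y^T$ is not separable, $\mathcal C$ is nonempty.

Discard the indices at which all members of $\mathcal C$ vanish, keeping the numbers $T,\kappa,\Lambda$ unchanged. By (8) this preserves $\alpha$, and it can only increase $\hat P$. Now $\mathcal C$ contains a strictly positive vector. Hence every nonzero $w$ in the span of the $z_t$ has some $\langle w,z_t\rangle<0$. The likelihood therefore vanishes at infinity on this span and attains its maximum at some $w^*$.

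Put $u_t=\langle w^*,z_t\rangle$ and $a_t=G_t'(u_t)/G_t(u_t)>0$. Stationarity gives $\sum_ta_tz_t=0$, and so $\sum_ta_tu_t=0$. Some $u_t$ is therefore nonpositive, and (2) gives $\max_ta_t\ge a_0$. The definition of $\kappa$ gives $\sum_ta_t\ge\kappa\max_ta_t$. Consequently,
$$\sum_t\min\Big(\frac{a_t}\Lambda,1\Big)\ge\frac{\sum_ta_t}{\max(\Lambda,\max_ta_t)}\ge m. \tag{9}$$

*Many thresholds lie near their faces.* The event $\mathcal E=\{V_t<u_t\text{ for all }t\}$ has probability $\hat P$. Given $\mathcal E$, the gaps $s_t=u_t-V_t$ are independent. Log-concavity gives
$$\Pr(s_t>1/\Lambda\mid\mathcal E)=\frac{G_t(u_t-1/\Lambda)}{G_t(u_t)}\le e^{-a_t/\Lambda}.$$
By (9), the number of gaps at most $1/\Lambda$ has conditional mean at least $(1-1/e)m\ge16$. Its variance is at most its mean. By Chebyshev's inequality, this number is at least $n=\lfloor m/4\rfloor$ with conditional probability at least $3/4$.

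Conditioning on $\mathcal E$ makes each $V_t$ stochastically smaller. So, again with conditional probability at least $3/4$,
$$1-G_t(V_t)\ge\frac1{4T}\quad\text{for all }t. \tag{10}$$
Let $\mathcal E'\subset\mathcal E$ be the set where both properties hold. Then $\Pr(\mathcal E')\ge\hat P/2$.

*Reflection preserves solvability.* For $V\in\mathcal E'$, let $I(V)$ index the $n$ smallest gaps, and let $\bar s\le1/\Lambda$ be the largest of these $n$ gaps. For $K\subset I(V)$, define $R_KV$ by replacing $V_t=u_t-s_t$ with $u_t+s_t$ for each $t\in K$.

Every $c\in\mathcal C$ satisfies $\sum_tc_tu_t=0$. It also satisfies
$$\sum_{t\in I(V)}c_t\le\frac n\kappa\|c\|_1\le\frac14\|c\|_1.$$
It follows that
$$\sum_tc_t(R_KV)_t\le\bar s\Big(\sum_{t\in I(V)}c_t-\sum_{t\notin I(V)}c_t\Big)<0.$$
By (8), $R_KV$ belongs to the event that defines $\alpha$.

*Reflection loses little density.* The hazard rate $G_t'/(1-G_t)$ is nondecreasing, and it is at most $\Lambda$ wherever $1-G_t\ge1/(30T)$. A reflection increases a coordinate by at most $2/\Lambda$. By (10) and $4e^2<30$, the function $1-G_t$ stays above $1/(30T)$ along this move and decreases by a factor of at most $e^2$. Hence
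$$G_t'(u_t+s_t)\ge e^{-2}G_t'(u_t-s_t)\qquad\text{for }t\in I(V).$$

For each fixed $K$, the map $R_K$ preserves Lebesgue measure. The sets $R_K\{V\in\mathcal E':K\subset I(V)\}$ lie in different orthants around the point $(u_t)$, so they are disjoint. Adding their probabilities gives
$$\alpha\ge\Pr(\mathcal E')\sum_{j=0}^n\binom nje^{-2j}\ge\frac{\hat P}2(1+e^{-2})^n.$$
Since $\log(1+e^{-2})>1/8$, we obtain $\hat P\le2e^{1/8}e^{-m/32}\alpha\le\varepsilon\alpha$. ∎

**Summing over the Labels.** The sum $\sum_{y^T}\alpha(y^T)$ is the expected number of regions cut out by the affine hyperplanes $\langle w,x_t\rangle=\zeta_t$. An arrangement of $T$ hyperplanes in $\mathbb R^d$ has at most $\sum_{j\le d}\binom Tj$ regions. Separable sequences have $\alpha=\hat P=1$, so Lemma 1 gives (4).

By Pascal's identity,
$$\sum_{j\le d}\binom Tj-N_{T,d}=\binom{T-1}d\le\frac{T-d}{2d}N_{T,d}.$$
Now (5) follows from $\log(1+x)\le x$. ∎

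**Proof of Corollary 3.** General position holds almost surely. Two independent uniform directions have scalar product exceeding $h$ in absolute value with probability at most $2e^{-dh^2/2}$. With probability at least $1-1/T$, all these products are thus at most $\sqrt{6\log T/d}$ in absolute value. All norms are at least $1/2$ with probability at least $1-T2^{-d}$. On both events, (3) gives $\kappa\ge\frac15\sqrt{d/\log T}$, and (5) applies. ∎

## References

J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 14:326–334, 1965.

D. L. Donoho and M. Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *PNAS*, 100:2197–2202, 2003.

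J. G. Dowty. Volumes of logistic regression models with applications to model selection. arXiv:1408.0881, 2014.

M. Drmota, P. Jacquet, C. Wu, and W. Szpankowski. Phase transition of regret for logistic regression with large weights. In *ALT*, PMLR 313, 2026a.

M. Drmota, P. Jacquet, and W. Szpankowski. Sharp minimax regret for general classes with unbounded weights. arXiv:2612.12938, 2026b.

M. Heidari, P. Jacquet, and W. Szpankowski. Regret for online regression with general log-type losses. Manuscript.

P. Jacquet, G. I. Shamir, and W. Szpankowski. Precise minimax regret for logistic regression with categorical feature values. In *ALT*, PMLR 132, 2021.

A. Maillard, G. Ben Arous, and G. Biroli. Landscape complexity for the empirical risk of generalized linear models. In *MSML*, 2020.

J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. Preprint, 2023.

J. Qian, A. Rakhlin, and N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. Preprint, 2024.

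J. Rissanen. Fisher information and stochastic complexity. *IEEE Trans. Inf. Theory*, 42:40–47, 1996.

A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3):3–17, 1987.

## Appendix A. Proof of Proposition 4

Write $u_t=\langle w,x_t\rangle$, and let $X_I$ be the matrix with rows $x_t$, $t\in I$. The Cauchy–Binet formula gives
$$\det B=\sum_{|I|=d}(\det X_I)^2\prod_{t\in I}b(u_t). \tag{11}$$
Since $\int\sqrt b=\pi$, subadditivity of the square root gives $\int\sqrt{\det B}\le\pi^d\binom Td$. This upper bound is the argument of Dowty (2014).

For a lower bound, fix a small $\delta>0$ and choose $M$ with $\int_{-M}^M\sqrt b\ge\pi-\delta$. Let $c_\delta>0$ be the smaller of the two remaining tail integrals. For $|I|=d-1$, the sets
$$\Omega_I=\{w:\ |u_t|<M\text{ for }t\in I,\ |u_t|>M\text{ for }t\notin I\}$$
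are disjoint.

Complete $u_I$ to linear coordinates $(u_I,v)$ with unit Jacobian. For $t\notin I$ we have $|\partial u_t/\partial v|=|\det X_{I\cup\{t\}}|\ne0$. Fix $u_I\in(-M,M)^{d-1}$, and let $v_0$ be the largest $v$ at which some $t\notin I$ has $|u_t|=M$. The half-line $v>v_0$ lies in $\Omega_I$, and along it this $u_t$ traverses an entire tail. Keeping only the term $I\cup\{t\}$ in (11), we get
$$\int_{v_0}^\infty\sqrt{\det B}\,dv\ge c_\delta\prod_{j\in I}\sqrt{b(u_j)}.$$
Integrating over $u_I$ and summing over $I$ gives $\int\sqrt{\det B}\ge c_\delta(\pi-\delta)^{d-1}\binom T{d-1}$.

For $d\le T/3$, the bounds $N_{T,d}\le S\le\sum_{j\le d}\binom Tj$ give $r^*=\log\binom Td+O(\log T)$. Subtract this from the bounds on $F$, divide by $d$, and let $\delta\to0$ after passing to the limit. ∎

## Appendix B. Proof of Theorem 5(i)

In this appendix, constants depend only on $p$. We use the identities
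$$\sum_yP_y\ell_y'=0,\qquad \sum_yP_y(\ell_y')^2=\sum_yP_y\ell_y''=b,$$
and the change of variables
$$\sum_y\int f(\ell_y'(u),u)\,P_y(u)\,\ell_y''(u)\,du=\int f(a,U(a))\,\Pi(a)\,da. \tag{12}$$

For $r>0$, define $J_\pm^T(r)$ by (7) with two changes. First, replace the Poisson process by $n=T-k$ independent pairs with $u\sim\mathcal N(0,r^2)$ and $\Pr(y|u)=P_y(u)$. Second, replace $\Pi$ by $\Pi_r=\Pi e^{-U^2/(2r^2)}$.

**Lemma 7.** *For $0\le R'<R\le\infty$,*
$$\mathbb ES-N_{T,d}\le2\binom Tk\int_0^\infty J_+^T(r)\frac{dr}r, \tag{13}$$
$$\mathbb E(S_R-S_{R'})\ge2\binom Tk\int_{R'}^RJ_-^T(r)\frac{dr}r. \tag{14}$$

**Proof.** Fix $y^T$. For $\|w\|=r$, put $u_t=\langle w,x_t\rangle$ and $a_t=\ell_{y_t}'(u_t)$, and let $\xi_t$ be the projection of $x_t$ onto $w^\perp$. Set
$$g=\sum_ta_t\xi_t,\qquad D=\sum_ta_tu_t,\qquad H=\sum_t\ell_{y_t}''(u_t)\,\xi_t\xi_t^\top.$$
On the sphere of radius $r$, the function $-\log P(y^T|w)$ has gradient $g$ and Hessian $\tilde H=H-Dr^{-2}\mathrm{Id}_k$. Its radial derivative is $D/r$.

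The maximum $M(r)$ of the likelihood on this sphere is locally Lipschitz. Wherever it is differentiable, $rM'(r)=-DP(y^T|w)$ at any maximizer $w$.

Suppose that $y^T$ is nonseparable. Then every $w\ne0$ has some $y_t\langle w,x_t\rangle<0$. Otherwise the features orthogonal to $w$, which are independent by general position, could be made correctly classified by perturbing $w$. Thus $M(r)\to0$ as $r\to\infty$, and
$$\hat P(y^T)\le\int_0^\infty(M')_-\,dr\le\int_0^\infty\sum_{\substack{\|w\|=r\\ g=0,\ \tilde H\succeq0}}D_+P(y^T|w)\,\frac{dr}r. \tag{15}$$
The nonzero terms here have $0\le\det\tilde H\le\det H$.

Now let $y^T$ be arbitrary. By convexity, a point with $g=0$ and $D<0$ is the unique maximizer of the likelihood on the ball of radius $r$. Differentiating the maximum over the ball in the same way gives
$$S_R-S_{R'}\ge\int_{R'}^R\sum_{y^T}\sum_{\|w\|=r,\ g=0}D_-P(y^T|w)\,\frac{dr}r. \tag{16}$$
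The nonzero terms here have $\det\tilde H\ge\det H$.

For fixed $w$, the variables $u_t\sim\mathcal N(0,r^2)$ and $\xi_t\sim\mathcal N(0,\mathrm{Id}_k)$ are independent. Let $\omega_k$ be the area of the unit sphere in $\mathbb R^d$. For a nonnegative rotation-invariant weight $\Psi$, the Kac–Rice formula (Azaïs and Wschebor, 2009, Ch. 6) reads
$$\mathbb E\sum_{\|w\|=r,\ g=0}\Psi=\omega_kr^k\,\mathbb E\Big[(2\pi\|a\|^2)^{-k/2}\,\mathbb E\big(\Psi\,|\det\tilde H|\ \big|\ u,\ g=0\big)\Big].$$
No further regularity is needed. Indeed, $\partial g/\partial\xi_1=a_1\mathrm{Id}_k$ is invertible, so $\{(x^T,w):g=0\}$ is a $C^1$ manifold. The identity follows by applying the coarea formula to its two projections.

Apply this to (15) and (16). Replace $|\det\tilde H|$ by $\det H$, and then drop the condition $\tilde H\succeq0$ in (15). These changes preserve both inequalities.

Given $u$ and $g=0$, the matrix with rows $\xi_t$ has $k$ independent Gaussian columns with covariance $\mathrm{Id}_T-aa^\top/\|a\|^2$. A $k\times k$ matrix with independent $\mathcal N(0,\Sigma)$ columns has mean squared determinant $k!\det\Sigma$. So Cauchy–Binet gives
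$$\mathbb E(\det H\mid u,\ g=0)=k!\sum_{|I|=k}\Big(1-\frac{\|a_I\|^2}{\|a\|^2}\Big)\prod_{t\in I}\ell_{y_t}''(u_t).$$

Summing over $y^T$ with weight $P(y^T|w)$ makes the pairs $(y_t,u_t)$ i.i.d. Put $\sigma^2=\sum_{t\notin I}a_t^2$, and apply (12) to each $t\in I$. Each $I$ then contributes
$$\frac{\omega_kk!}{(2\pi)^k}\,\mathbb E\int_{\mathbb R^k}D_\pm\,\frac{\sigma^2}{(\sigma^2+\|a_I\|^2)^{k/2+1}}\prod_{t\in I}\Pi_r(a_t)\,da_I.$$
The fraction inside the integral, multiplied by $\Gamma(k/2+1)\pi^{-k/2}$, is the density of $(A_1,\dots,A_k)$ given $\sigma$. The duplication formula gives $\omega_kk!(2\pi)^{-k}=2\Gamma(k/2+1)\pi^{-k/2}$. Each of the $\binom Tk$ sets therefore contributes $2J_\pm^T(r)$. ∎

**Lemma 8.** *Let $k\ge2$, $\bar r=\min(1,r)$ and $\lambda=n/\max(1,r)$. Then*
$$J_+^T(r)\le Ce^{-ck^{2/3}}\,\bar r\,\min(\lambda^{1/4},\lambda^{-1/2}).$$

**Proof.** The $\mathcal N(0,r^2)$ density is at most $C/r$. For $r\le1\le|u|$, it is at most $Cr^2$. The summands of $D_0$ are centered, so (6) and the local boundedness of $b$ give
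$$\mathbb E\sigma^2\le C\lambda,\qquad \mathbb E\tau\le C\sqrt\lambda,\qquad \mathbb ED_0^2\le C\bar r^2\lambda. \tag{17}$$

Call a pair *misclassified* if $yu<0$, or equivalently $au>0$. Let $Y_0$ be the sum of $|u|$ over the misclassified pairs among the $n$ pairs. For one pair and $0<\gamma\le a_0/4$, (2) gives
$$\mathbb E\big(e^{2\gamma|u|\mathbf 1\{yu<0\}}-1\big)\le\frac{C\gamma}{\max(1,r)}.$$
Restricting to $|u|\le1$ gives $\mathbb E(1-e^{-a^2})\ge c/\max(1,r)$. Also, $e^{v-v'}-1\le(e^v-1)-(1-e^{-v'})$ for $v,v'\ge0$. We can therefore fix $\gamma$ small enough that
$$\mathbb Ee^{2\gamma Y_0-\sigma^2}\le e^{-c\lambda}. \tag{18}$$

The $\mathcal N(0,\tau^2)$ density at $a$ is at most $\min(1/\tau,1/|a|)$. By (12) and (6),
$$\bar m:=\mathbb E[\Pi(A_1)\mid\tau]\le C/\tau,\qquad \mathbb E\big[|A_1U(A_1)|\,\Pi_r(A_1)\mid\tau\big]\le C\bar r. \tag{19}$$

Fix $\tau_0>0$ such that $2\tau_0^2\le\min(1,\gamma/24)$ and $2\tau_0<\inf\{|\ell_y'(u)|:yu\le1\}$. Define the event
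$$\mathcal G=\Big\{\eta\le k^{2/3},\quad \max_j|Z_j|\le k^{1/3},\quad \#\{j:1\le|Z_j|\le2\}\ge k/4\Big\}.$$
Since $\Pr(1\le|Z_1|\le2)>0.27$, we have $\Pr(\mathcal G^c)\le Ce^{-ck^{2/3}}$. We bound the mean of $W=D_+\prod_j\Pi_r(A_j)$ on three events.

*Case 1: $\tau\ge\tau_0$.* The function $\bar m$ is continuous in $\tau$, is less than one, and tends to zero at infinity. Hence $\bar m\le1-c$ on this event. By (19), the average of $W$ over the $Z_j$ is at most
$$|D_0|\bar m^k+Ck\bar r\,\bar m^{k-1}\le Ce^{-ck}\big(|D_0|\tau^{-2}+\bar r\tau^{-1}\big).$$
For $\lambda\le1$, (17) gives $\Pr(\tau\ge\tau_0)\le C\sqrt\lambda$, and the contribution is at most $Ce^{-ck}\bar r\sqrt\lambda$.

For $\lambda\ge1$, (18) gives $\Pr(\sigma^2\le c\lambda/2)\le e^{-c\lambda/2}$, so $\mathbb E[\tau^{-4};\tau\ge\tau_0]\le C\lambda^{-2}$. By Hölder's inequality and (17), the contribution is at most $Ce^{-ck}\bar r\lambda^{-1/2}$.

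*Case 2: $\tau<\tau_0$ and $\mathcal G$ fails.* By (2), $W\le|D_0|+C\bar r\tau\sum_j|Z_j|$. Using $\tau^2\le\tau_0\tau$ and (17), we get
$$\|W\mathbf 1\{\tau<\tau_0\}\|_2\le Ck\bar r(\lambda^{1/2}+\lambda^{1/4}).$$
Moreover, $\Pr(\tau<\tau_0)=\mathbb Ee^{-\sigma^2/(2\tau_0^2)}\le e^{-c\lambda}$ by (18). This case thus has probability at most $\min(Ce^{-ck^{2/3}},e^{-c\lambda})$. The Cauchy–Schwarz inequality gives the required bound.

*Case 3: $\tau<\tau_0$ and $\mathcal G$ holds.* Suppose $W>0$. The number $\sigma$ and all the $|A_j|$ are at most $\sqrt2k^{1/3}\tau$. The same bound then holds for the absolute value of every score.

At least $k/4$ indices have $\tau\le|A_j|\le2\tau_0$. By the choice of $\tau_0$, these satisfy $|U(A_j)|\ge1$ and $A_jU(A_j)\le-\tau$. Let $Y_1$ be the sum of $|U(A_j)|$ over the misclassified indices $j$, and put $Y=Y_0+Y_1$. Then
$$0<D\le\sqrt2k^{1/3}\tau Y-k\tau/4,$$
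so $Y\ge k^{2/3}/6$. It follows that $Y\le Ce^{\gamma Y-\gamma k^{2/3}/12}$. We also have
$$\prod_j\Pi_r(A_j)\le e^{-a_0Y_1-1/(2r^2)}\le\bar re^{-a_0Y_1},\qquad \sigma^2\le\gamma k^{2/3}/24.$$
Combining these bounds gives
$$W\le Ck\bar r\,e^{-\gamma k^{2/3}/24}\,\tau\,e^{\gamma Y_0-\sigma^2}.$$
Average over $\eta$, and then apply Cauchy–Schwarz with (17) and (18). This gives $\mathbb E[\tau e^{\gamma Y_0-\sigma^2}]\le C\sqrt\lambda e^{-c\lambda}$, which finishes the proof. ∎

Lemma 8 gives $\int_0^\infty J_+^T(r)\,dr/r\le Ce^{-ck^{2/3}}$. Since $2\binom Tk\le N_{T,d}$, part (i) follows from (13). ∎

## Appendix C. Proof of Theorem 5(ii)

Now $d$ is fixed, and constants may depend on it. Note that $N_{T,d}\sim2\binom Tk$.

**The Poisson Limit.** Fix $s$ and put $r=T/(s\sqrt{2\pi})$. Then $n$ times the $\mathcal N(0,r^2)$ density is at most $s$ and tends to $s$. Both $a^2$ and $|au|$ are $\nu$-integrable. Characteristic functions therefore show that $(\sigma^2,D_0)$ converges in law to its Poisson version. In that version $\sigma>0$ almost surely, because $\nu$ is infinite.

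Consider the conditional mean of $D_\pm\prod_j\Pi_r(A_j)$ given $(\sigma,D_0)$. By (19), it is at most $|D_0|+C$. It is continuous on $(0,\infty)\times\mathbb R$ for every $r\le\infty$, and it increases with $r$. By Dini's theorem it converges locally uniformly as $r\to\infty$. Since $D_0$ is bounded in $L^2$, we obtain
$$J_\pm^T\big(T/(s\sqrt{2\pi})\big)\to J_\pm(s). \tag{20}$$

**Lemma 9.** $\displaystyle\int_0^\infty\big(J_-(s)-J_+(s)\big)\frac{ds}s=1.$

**Proof.** For $q>0$ define
$$\psi(q)=\int(1-e^{-qa^2})\,d\nu,\qquad \chi(q)=\int au\,e^{-qa^2}\,d\nu,$$
$$m_i(q)=\sqrt{q/\pi}\int(aU(a))^i\,\Pi(a)\,e^{-qa^2}\,da\qquad(i=0,1).$$
We have $P_y'=-aP_y$, $(uP_y)'=(1-au)P_y$ and $\int au\,d\nu=0$. Integration by parts in $u$, followed by (12), gives
$$\psi'=-\sum_y\int P_y'\,ae^{-qa^2}du=\int\Pi(a)(1-2qa^2)e^{-qa^2}da=2\sqrt{\pi q}\,m_0',$$
$$\chi+\psi=\sum_y\int(uP_y)'(1-e^{-qa^2})\,du=-2\sqrt{\pi q}\,m_1.$$
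The boundary terms vanish. At one end $P_y$ decays exponentially, and at the other end $|a|\le\ell_y(u-y)$ does. Thus $m_0'>0$ and
$$m_1\psi'+\chi m_0'=-\psi m_0'. \tag{21}$$
Also $m_0(0+)=0$, $m_0(\infty)=1$ and $\psi(\infty)=\infty$, while $\chi$ and $m_1$ are bounded.

Given the Poisson process, $q=\eta/\sigma^2$ has density $\sigma^2e^{-q\sigma^2}$. Given also $q$, each $A_j$ has density $\sqrt{q/\pi}\,e^{-qa^2}$. The Laplace functional and the Mecke formula give $\mathbb Ee^{-q\sigma^2}=e^{-s\psi}$ and $\mathbb E[D_0e^{-q\sigma^2}]=s\chi e^{-s\psi}$. Therefore
$$J_+(s)-J_-(s)=\int_0^\infty\Big[km_0^{k-1}m_1\,s\psi'e^{-s\psi}-m_0^k\,\partial_q\big(s\chi e^{-s\psi}\big)\Big]dq.$$
Integrate the second term by parts and use (21). The result is
$$J_-(s)-J_+(s)=s\int_0^\infty(m_0^k)'\,\psi e^{-s\psi}\,dq.$$
By Tonelli's theorem, its integral against $ds/s$ is $\int_0^\infty(m_0^k)'\,dq=1$. ∎

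**Convergence of the Means.** Lemma 8 justifies dominated convergence in (13). The range $r\le1$ contributes only $O(T^{-1/2})$ to the integral. With (20) and Lemma 9, we find
$$\limsup\frac{\mathbb ES}{N_{T,d}}\le1+\beta_d=\Theta_d(\infty)<\infty.$$
For finite $\rho$, Fatou's lemma in (14) gives
$$\liminf\frac{\mathbb ES_{\rho T}}{N_{T,d}}\ge\Theta_d(\rho),\qquad \liminf\frac{\mathbb E(S-S_{\rho T})}{N_{T,d}}\ge\Theta_d(\infty)-\Theta_d(\rho).$$
These three bounds force
$$\mathbb ES_{\rho T}/N_{T,d}\to\Theta_d(\rho)\qquad(0<\rho\le\infty). \tag{22}$$

Part (i) now gives the upper bound on $\beta_d$. To see that $\beta_d>0$, note that $D_0$ is centered and nondegenerate, so it is positive with positive probability. Given the process, $(A_j)$ has a positive density near zero, where $aU(a)\to0$ and $\Pi(a)\to1$.

**Concentration.** For a convex set $K$, let $S(K)$ be the Shtarkov sum with weights in $K$, and put $S(\emptyset)=0$. Let $\mathcal H$ be a hyperplane with closed half-spaces $\mathcal H^\pm$. For a log-concave function, the smaller of its suprema on $K\cap\mathcal H^+$ and $K\cap\mathcal H^-$ equals its supremum on $K\cap\mathcal H$. Hence
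$$S(K)=S(K\cap\mathcal H^+)+S(K\cap\mathcal H^-)-S(K\cap\mathcal H). \tag{23}$$

Fix $\delta>0$. We claim that every deterministic closed convex set $K$ at distance at least $\delta T$ from the origin satisfies
$$\operatorname{Var}S(K)=O(T^{2d-3}\log^{2d}T). \tag{24}$$

Let $S'$ denote Shtarkov sums with $x_T$ omitted. Put $\Delta=S(K)-S'(K)$, which is nonnegative because $P_1+P_{-1}=1$. The Efron–Stein inequality gives $\operatorname{Var}S(K)\le T\,\mathbb E\Delta^2$.

Let $\mathcal H=\{w:\langle w,x_T\rangle=\zeta_T\}$. The last factor of the likelihood is the probability that $w$ lies on the appropriate side of $\mathcal H$. Move the supremum over $w$ inside this expectation and use (23). This gives $\Delta\le\mathbb E_{\zeta_T}S'(K\cap\mathcal H)$.

As in Section 3, $S'(K\cap\mathcal H)$ is at most the expected number of regions meeting $K$ in the arrangement that the other $T-1$ random hyperplanes induce on $\mathcal H$. This arrangement is almost surely generic. It has $O(T^{d-2})$ unbounded regions, and each vertex lies on $2^{d-1}$ regions. Every bounded region meeting $K$ has a vertex of norm at least $\delta T$. Therefore
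$$\Delta\le CT^{d-2}+C\,\mathbb E_\zeta M,\qquad M=\#\big\{I\ni T:\ |I|=d,\ \|X_I^{-1}\zeta_I\|\ge\delta T\big\}.$$

Let $h$ be the probability, given $(x_T,\zeta_T)$, that a particular $I$ is counted. Two sets that share only the index $T$ give conditionally independent events, so
$$\mathbb EM^2\le T^{2d-2}\,\mathbb Eh^2+CT^{2d-3}\,\mathbb Eh.$$

Outside an event of probability $O(T^{-2})$, both $\|X_I\|$ and $\|\zeta_I\|$ are $O(\log T)$. In that case $\|X_I^{-1}\zeta_I\|\le C\log^dT/|\det X_I|$. Given $x_T$, the ratio $|\det X_I|/\|x_T\|$ is a product of independent chi variables with $1,\dots,d-1$ degrees of freedom. The first has a bounded density and the others have integrable reciprocals. The ratio is thus at most $v$ with probability at most $Cv$. It follows that
$$h\le\frac{C\log^dT}{\delta T\|x_T\|}+h',\qquad 0\le h'\le1,\quad \mathbb Eh'=O(T^{-2}).$$
Since $d\ge3$, we have $\mathbb E\|x_T\|^{-2}<\infty$. Hence $\mathbb Eh^2=O(T^{-2}\log^{2d}T)$ and $\mathbb E\Delta^2=O(T^{2d-4}\log^{2d}T)$. This proves (24).

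Finally, apply (23) to the ball of radius $\rho T$ (all of $\mathbb R^d$ if $\rho=\infty$) and the $2d$ hyperplanes $w_i=\pm\delta T$. This writes $S_{\rho T}$ as a signed sum of at most $5^d$ terms. The term from the central cube is at most $S_{\delta\sqrt dT}$. All other terms satisfy (24), so their standard deviations are $o(N_{T,d})$. By (22),
$$\limsup\frac{\mathbb E|S_{\rho T}-\mathbb ES_{\rho T}|}{N_{T,d}}\le2\Theta_d(\delta\sqrt d).$$
The right side tends to zero with $\delta$, which proves (ii). ∎

## Appendix D. Proofs of Theorem 5(iii) and Corollary 6

**Proof of Theorem 5(iii).** For the logistic link and $0<|a|<1$, we have $\Pi(a)=1-|a|$ and $aU(a)\ge-|a|\log(1/|a|)$. Since $\beta_d>0$, it suffices to treat large $k$. Put $z=(k\log k)^{1/3}$ and $M=C_1z^2$, and let $1\le s\le2$.

The following three events are independent:

- The window $\{y=1,\ -2M\le u\le-M\}$ contains exactly one Poisson point. This has probability at least $ce^{-M}$.
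- The points outside the window satisfy $\sum(a^2+|au|)\le C$. For a suitable $C$, this has probability at least $1/2$.
- The variable $\eta$ lies in $[z^2,2z^2]$. This has probability at least $ce^{-z^2}$.

On their intersection, $\sigma\asymp1$, $\tau\asymp1/z$ and $D_0\ge M/2-C$. Note that $k(\log z)/z\le z^2$. A union bound and Markov's inequality show that, with conditional probability at least $1/2$,
$$\max_j|A_j|\le1/e,\qquad \sum_j|A_j|\log(1/|A_j|)\le C_2z^2,$$
where $C_2$ does not depend on $C_1$. Then $\prod_j\Pi(A_j)\ge e^{-2C_2z^2}$, and $D\ge1$ if $C_1$ is large enough. So $J_+(s)\ge e^{-Cz^2}$ on $[1,2]$, which proves (iii). ∎

**Proof of Corollary 6.** The logarithm is $1$-Lipschitz on $[1,\infty)$. By Theorem 5, the expectation in the first statement is at most $2Ce^{-cd_0^{2/3}}$ for all $d>d_0$, and it tends to zero for each $3\le d\le d_0$. Let $T\to\infty$ and then $d_0\to\infty$.

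A bounded density on the ball is at most $M$ times the standard Gaussian density, for some $M$. Rejection sampling from $\lceil2MT\rceil$ Gaussian vectors gives at least $T$ samples from this density with probability at least $1/2$, for large $T$. Given the acceptance indicators, these samples are i.i.d. Adding features never decreases $S$, so Theorem 5(i) gives $\mathbb ES=O(T^{d-1})$. Jensen's inequality and $S\ge N_{T,d}$ complete the proof. ∎
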